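# The Mixing Threshold for the Statistical Error in Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for classifiers trained on noisy labels usually treat dependence between samples as a cost. A bound of Liu, Li, Yang and Wang for norm-constrained networks instead asserts a statistical error below $n^{-1/2}$ for rapidly $\beta$-mixing data. We determine the mixing rate at which such a gain first becomes possible. If $\beta_k=O((\log k)^{-\gamma})$ with $\gamma>1/2$, then every nondegenerate stationary sequence has statistical error at least $cn^{-1/2}$. If $0<\gamma\le 1/2$, then every distribution of features and noisy labels is the marginal of a stationary sequence with this mixing rate and statistical error $o(n^{-1/2})$. The lower bound follows from a new dichotomy for partial sums of bounded $\beta$-mixing sequences. The example is built from weak antithetic couplings on a random binary tree.

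## 1 Introduction

Deep classifiers are often trained on data that are both mislabeled and dependent. Their excess risk is commonly split into an approximation error and a statistical error. For a fixed network class and independent samples, the statistical error has order $n^{-1/2}$.

Dependence can make this error larger. It can also make it smaller, because later samples may compensate for earlier ones, as in antithetic sampling. Compensation needs memory, whereas mixing requires the sequence to forget. We ask how slowly a sequence must forget in order to outperform independent sampling.

The question comes from Liu, Li, Yang and Wang [1, Theorems 5.1 and 5.2]. For a fixed network class and any factorization $n=a_n\mu_n$, they state that the statistical error is at most a constant times

$$
\frac1{\sqrt{na_n}}+\frac{n\beta_{a_n}}{a_n}. \tag{1.1}
$$

Independent data with $a_n=n$ show that this cannot hold in general. It is less clear whether some well-chosen mixing sequence has such an error, or at least an error of order $o(n^{-1/2})$. Our contributions are the following.

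(1) **A lower bound for every sequence.** If the mixing coefficients are $O((\log k)^{-\gamma})$ with $\gamma>1/2$, the rate $n^{-1/2}$ cannot be improved for any nondegenerate sequence (Theorem 4.1). In particular, (1.1) fails whenever it would improve on that rate.

(2) **An example at the threshold.** For $\gamma\le1/2$, including the endpoint, the error can be $o(n^{-1/2})$. The example allows any feature distribution, any label noise, and any dimension (Theorem 4.2).

(3) **A dichotomy for partial sums.** For $\gamma>1/2$, the partial sums of a bounded sequence are either tight after centering or spread over a range of order at least $\sqrt n$ (Theorem 5.1). The exponent $1/2$ is optimal here as well.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results. We prove the lower bound in Section 5, construct the example in Section 6, and list what remains open in Section 7.

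## 2 Related Works

### 2.1 Noisy labels and dependent samples

Ghosh et al. [2] studied losses that tolerate label noise, and Wang et al. [3] introduced the reverse cross entropy. Golowich et al. [4] bounded the Rademacher complexity of norm-constrained networks. Jiao et al. [5] gave upper and lower bounds for their approximation error.

Yu [6] used independent blocks to bound empirical processes of $\beta$-mixing sequences. Doukhan et al. [7] obtained the rate $n^{-1/2}$ under summable mixing coefficients and an entropy condition. Kohler et al. [8] recently analyzed deep regression from exponentially $\beta$-mixing data. Lower bounds in this literature, such as that of Habib and Shihab [9], select an unfavorable process. Ours must also hold for the most favorable one.

### 2.2 Fluctuations of partial sums

Under strong mixing, the norming constants of a limit theorem are at least $n^{1/2-o(1)}$ if they diverge [10, Chapter 18]. Bradley [11] proved a qualitative dichotomy between tightness and dissipation of partial sums. The $n^{-1/2-o(1)}$ bound below is a routine relative of these results. The difficulty is to remove the $o(1)$.

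Janson [12] characterized the finitely dependent sequences with zero asymptotic variance. Bradley [13] showed that divergent variances grow linearly if the maximal correlations satisfy $\sum_j\rho(2^j)<\infty$. No rate of $\beta$-mixing that allows infinite range implies this hypothesis.

The closest result for $\beta$-mixing is Gaussian. Ibragimov and Solev [14] showed that a stationary Gaussian sequence is $\beta$-mixing exactly when the logarithm of its spectral density belongs to $H^{1/2}$, after removal of a polynomial factor. This suggests the exponent $1/2$. To our knowledge, no corresponding threshold was known for general bounded sequences.

Several of our tools come from elsewhere. Gaussian smoothing of dependent block sums appears in Carlen and Soffer [15] and Johnson [16]. The dyadic martingale in Lemma 5.1 is in the spirit of Makarov [17]. Lemma 5.4 is the classical eigenvalue obstruction to bounded remainders [18]. The example combines antithetic sampling [19] with Cartesian trees [20].

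## 3 Setup of the Classification Problem

Let $X\in[0,1]^d$ be a feature vector. Its noisy label $Y^\eta$ takes values in the probability simplex of $\mathbb R^K$, where $K\ge2$. Let $z_t=(x_t,y_t^\eta)$, $t\in\mathbb Z$, be strictly stationary with the marginal law of $(X,Y^\eta)$.

**Definition 3.1.** The mixing coefficient $\beta_k$ is the total variation distance between the joint law of $((z_t)_{t\le0},(z_t)_{t\ge k})$ and the product of its two marginals. The sequence is *$\beta$-mixing* if $\beta_k\to0$.

Here $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$, so the definition agrees with that of [1].

The class $\mathcal F=\mathcal F_{d,K}(\mathcal W,\mathcal D,\mathcal B)$ consists of the ReLU networks $\phi:[0,1]^d\to\mathbb R^K$ with width at most $\mathcal W$, with $\mathcal D$ hidden layers, and with

$$
\|(W_{\mathcal D},b_{\mathcal D})\|\prod_{i<\mathcal D}\max\{\|(W_i,b_i)\|,1\}\le\mathcal B .
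$$

We use the largest $\ell_1$ norm of a row. For a fixed architecture, any other matrix norm leads to the same theorems.

As in [1], the loss $\ell(f,y)$ is one of the following:

- the cross entropy (CE) $-\sum_k y_k\log f_k$;
- the reverse CE $-\sum_k f_k\max\{\log y_k,A\}$, with a fixed $A<0$;
- the $\ell_p$ loss $\|f-y\|_p$, with $p\ge1$.

Each is Lipschitz in the logits, uniformly in $y$.

**Definition 3.2.** For $f=\mathrm{softmax}\circ\phi$, put

$$
\mathcal L^\eta(f)=\mathbb E\,\ell(f(X),Y^\eta),\qquad 
\mathcal L_n^\eta(f)=\frac1n\sum_{t=1}^n\ell(f(x_t),y_t^\eta).
$$

The *statistical error* is

$$
\mathcal E_n=\mathbb E\sup_{\phi\in\mathcal F}|\mathcal L^\eta(f)-\mathcal L_n^\eta(f)|.
$$

For a real random variable $S$, we write $Q(S,r)=\sup_y\mathbb P(|S-y|\le r)$ for its concentration function and $\|S\|_p$ for its $L^p$ norm. The positive constants $c,C$ may change from line to line. Finally, we use the increasing function

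$$
h(u)=u\,(2+\log(1/u))^{3/2}\quad(0<u\le1),\qquad h(0)=0 .
$$

## 4 The Statistical Error under Noisy Labels

**Assumption 4.1.** At least one of the following holds.

(a) The noisy label is one-hot and is not almost surely constant.

(b) The loss is CE and $X$ is not almost surely constant.

Some assumption of this kind is necessary. Take a constant feature, $K=2$, and $y^\eta_{t,1}=(1+U_t-U_{t-1})/2$ with independent uniform $U_t\in[0,1]$. The CE sums then telescope, and $\mathcal E_n=O(1/n)$.

**Theorem 4.1.** *Let $(z_t)$ be strictly stationary and $\beta$-mixing, and let Assumption 4.1 hold. For all $\mathcal W,\mathcal D\ge1$ and $\mathcal B>0$, we have $\mathcal E_n\ge n^{-1/2-o(1)}$. If moreover*

$$
\sum_{k\ge2}\frac{h(\beta_k)}{k\sqrt{\log k}}<\infty, \tag{4.1}
$$

*then $\liminf_n\sqrt n\,\mathcal E_n>0$.*

The proof is in Section 5.

**Theorem 4.2.** *Let $b(k)\in(0,1]$ be nonincreasing and tend to zero, with*

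$$
\sum_{k\ge2}\frac{b(k)}{k\sqrt{\log k}}=\infty. \tag{4.2}
$$

*For every law of $(X,Y^\eta)$ there is a strictly stationary sequence with this marginal and with $\beta_k\le b(k)$ for all $k\ge2$, such that*

$$
\sqrt n\,\mathcal E_n\longrightarrow0
$$

*for every fixed $\mathcal W,\mathcal D,\mathcal B$ and each of the losses above. The same sequence satisfies $\operatorname{Var}\sum_{t\le n}\psi(z_t)=o(n)$ for every square-integrable $\psi$.*

The proof is in Section 6. Together the two theorems give the threshold.

**Corollary 4.3.** *Fix a network class, a loss and a marginal law satisfying Assumption 4.1, and let $\gamma>0$. A stationary sequence with $\beta_k=O((\log k)^{-\gamma})$ and $\mathcal E_n=o(n^{-1/2})$ exists if and only if $\gamma\le1/2$.*

**Remark 4.4.** The expression (1.1) is at least $\beta_n$. If it is $o(n^{-1/2})$, then (4.1) holds, and Theorem 4.1 shows that (1.1) is not an upper bound under Assumption 4.1. Thus no additional hypothesis on the dependence can rescue the claimed gain. The gain enters the proofs in [1] when the Rademacher bound of [4] is applied to sums over blocks as though each sum came from one observation.

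The networks used for Theorem 4.1 have width one and exist at every depth. The lower bound therefore persists when $\mathcal W,\mathcal D,\mathcal B$ increase with $n$.

## 5 Proof of Theorem 4.1

We first treat a strictly stationary real sequence $(\xi_t)$ with $|\xi_t|\le1$. Write $S_n=\xi_1+\dots+\xi_n$.

**Theorem 5.1.** *Let $\beta_k\downarrow0$ and $0<\kappa\le1/2$. There is $r_0$, depending only on $(\beta_k)$ and $\kappa$, with the following property. Suppose that $(\xi_t)$ has mixing coefficients at most $\beta_k$, and that $Q(S_T,r_0)\le1-\kappa$ for some $T$. Then:*

*(i) For each $\delta>0$, we have $Q(S_n,n^{1/2-\delta})\le1/3$ for all large $n$.*

*(ii) Under (4.1), there is $c>0$ such that $Q(S_n,c\sqrt n)\le1-c$ for all large $n$.*

If the hypothesis on $Q$ fails for every $\kappa$, then the sums, centered at their medians, are tight. This is the dichotomy announced in the introduction.

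For (ii), comparing $S_{2T}$ with two independent copies of $S_T$ would cost one mixing coefficient at each doubling. We instead compare $J$ doublings at once, at $\sqrt J$ times that cost, up to a logarithm.

### 5.1 Preliminary growth

For an integer $g\ge1$, consider $q$ blocks of length $T$ separated by gaps of length $g$. Their total differs from $S_{qT}$ by at most $2qg$. Their joint law is within $q\beta_g$ of a product. Hence there is a coupling with independent copies $S_T^{(i)}$ such that

$$
\mathbb P\Big(\Big|S_{qT}-\sum_{i\le q}S_T^{(i)}\Big|>2qg\Big)\le q\beta_g. \tag{5.1}
$$

Similarly, deleting at most $g$ terms after time $T$ gives

$$
Q(S_n,r-g)\le Q(S_T,r)+\beta_g\qquad(n\ge T,\ r\ge g). \tag{5.2}
$$

*Proof of Theorem 5.1(i).* Fix $0<\delta<1/2$ and suppose that $Q(S_T,r)\le1-\kappa$ with $r\ge2qg$. Apply (5.1) and Lemma A.1 with $L=2q^{1/2-\delta}r$. This gives

$$
Q(S_{qT},q^{1/2-\delta}r)\le C\kappa^{-1/2}q^{-\delta}+q\beta_g .
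$$

Choose $q\ge2$, and then $g$, so that the right side is at most $1/4$. The implication can now be iterated.

Let $r_0$ be the value of $2qg$ for $\delta=1/4$. Iteration produces arbitrarily large radii $r$ with $Q(S_T,r)\le1/4$ for some $T$. We may therefore restart the iteration with any smaller $\delta$. Inequality (5.2), with $\beta_g\le1/12$, covers the intermediate values of $n$. Constant factors are absorbed because $\delta$ is arbitrary. ∎

### 5.2 A statistic that combines all scales

For a real sequence $V=(V_i)$ and an integer $J\ge1$, define

$$
F_r(t)=\sum_{t<i\le t+2^r}V_i,\qquad q_r(t)=2^{-r}F_r(t)^2,\qquad
\Xi(V)=\sum_{r=0}^{J-1}2^{-r}F_r(-2^r)F_r(0).
$$

The statistic $\Xi$ is bilinear in the past $(V_i)_{i\le0}$ and the future $(V_i)_{i\ge1}$. The next lemma assumes no mixing.

**Lemma 5.1.** *Let $V$ be strictly stationary, with $\|\sum_{i\in I}V_i\|_p\le\sqrt{2p|I|}$ for all intervals $I$ and all $p\ge2$. Then, with an absolute constant $C$,*

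$$
\mathbb E\,\Xi(V)=\mathbb Eq_J(0)-\mathbb Eq_0(0),\qquad \|\Xi(V)\|_p\le Cp^{3/2}\sqrt J .
$$

*Proof.* Expanding a square gives

$$
2^{-r}F_r(t-2^r)F_r(t)=q_{r+1}(t-2^r)-\tfrac12q_r(t-2^r)-\tfrac12q_r(t).
$$

Put $w_r=q_{r+1}-\frac12q_r$, $d_r(t)=w_r(t-2^r)-w_r(t)$ and $D(t)=\sum_{r<J}d_r(t)$. The right side above equals $d_r(t)+q_{r+1}(t)-q_r(t)$. Therefore

$$
\Xi(V)=q_J(0)-q_0(0)+D(0).
$$

By stationarity $\mathbb ED(0)=0$, which proves the identity. Since $\|q_r(t)\|_p\le4p$, it remains to bound $D(0)$.

Let $\tau$ be uniform on $\{0,\dots,2^J-1\}$ and independent of $V$. Then $D(\tau)$ has the law of $D(0)$. Let $M_l$ denote averaging over the dyadic interval of length $2^l$ that contains $\tau$. This is conditional expectation given $V$ and $\lfloor\tau/2^l\rfloor$. Thus $M_JD,\dots,M_0D=D(\tau)$ is a martingale.

If $l\ge r$, the sum defining $M_ld_r$ telescopes to $2^{r+1}$ values of $\pm w_r$. Hence

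$$
\|M_ld_r\|_p\le Cp\,2^{r-l}.
$$

Now let $1\le l\le r$ and $|t-t'|\le2^l$. Then $F_r(t)-F_r(t')$ is a difference of two interval sums of length at most $2^l$. Factoring the difference of squares and using Cauchy–Schwarz gives $\|q_r(t)-q_r(t')\|_p\le Cp\,2^{(l-r)/2}$. The same bound holds for $q_{r+1}$, so

$$
\|(M_{l-1}-M_l)d_r\|_p\le Cp\,2^{(l-r)/2}.
$$

Summing both estimates over $r$ shows that $M_JD$ and every martingale increment have $L^p$ norm at most $Cp$. Lemma A.2 completes the proof. ∎

### 5.3 Posterior variance

The block sums of $(\xi_t)$ need not satisfy the moment hypothesis of Lemma 5.1. We obtain a sequence that does by observing them in Gaussian noise and resampling.

For a block length $T$ and a scale $s>0$, let

$$
A_i=\frac1s\sum_{(i-1)T<t\le iT}\xi_t,\qquad O_i=A_i+N_i\qquad(i\in\mathbb Z),
$$

where the $N_i$ are independent standard Gaussians, independent of $\xi$. Define

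$$
m(T,s)=\mathbb E\operatorname{Var}(A_1\mid O).
$$

Given the whole sequence $O$, draw a conditionally independent copy $\xi'$ of $\xi$. Let $A'$ be its normalized block sums. Since $(A',O)$ has the law of $(A,O)$, the sequence $N'=O-A'$ is again standard Gaussian white noise. Put

$$
V=\frac{A-A'}{\sqrt2}=\frac{N'-N}{\sqrt2}. \tag{5.3}
$$

This sequence is strictly stationary. The second expression and the triangle inequality show that it satisfies the hypothesis of Lemma 5.1. They also give $\mathbb EV_1^4\le12$. The first expression gives $\mathbb EV_1^2=m(T,s)$.

**Lemma 5.2.** *Let $1\le g\le\min\{T,s\}$ be an integer and put $\varepsilon=\max\{\beta_g,g/s\}$. For all $J\ge1$,*

$$
m(2^JT,2^{J/2}s)\ge m(T,s)-C\sqrt J\,h(\varepsilon),
$$

*where $C$ is absolute.*

*Proof.* Sum $O$ in groups of $2^J$ and divide by $2^{J/2}$. This produces the observations for the parameters $(2^JT,2^{J/2}s)$. Discarding information can only increase the expected conditional variance, so

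$$
m(2^JT,2^{J/2}s)\ge\mathbb Eq_J(0)=m(T,s)+\mathbb E\,\Xi(V).
$$

We bound the last term by comparison with a model whose past and future are independent.

Let $\tilde A$ be $A$ with the first $g$ terms deleted from $A_1$. Define $\tilde A'$ from $\xi'$ in the same way, and put $\tilde V=(\tilde A-\tilde A')/\sqrt2$. The sequences $V$ and $\tilde V$ differ only in coordinate $1$, and by at most $\sqrt2\,\varepsilon$. Hence

$$
\|\Xi(V)-\Xi(\tilde V)\|_p\le\sqrt2\,\varepsilon\sum_r2^{-r}\|F_r(-2^r)\|_p\le C\varepsilon\sqrt p. \tag{5.4}
$$

Let $\hat A$ have independent halves $(\hat A_i)_{i\le0}$ and $(\hat A_i)_{i\ge1}$, each distributed as the corresponding half of $\tilde A$. Put $\hat O=\hat A+\hat N$ with fresh Gaussian noise.

Shifting one unit Gaussian by at most $g/s$ changes its law by at most $g/s$ in total variation. Decoupling the two halves costs at most $\beta_g$. Thus the laws of $(\tilde A,O)$ and $(\hat A,\hat O)$ are within $2\varepsilon$. Form $\hat V$ from $(\hat A,\hat O)$ as in (5.3). By Lemma A.3, the laws of $\tilde V$ and $\hat V$ are within $6\varepsilon$.

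The posterior law of $\hat A$ factorizes over the two halves. The halves of $\hat V$ are therefore independent and centered, and $\mathbb E\,\Xi(\hat V)=0$.

By (5.3), $\Xi(\hat V)$ is half of a signed sum of four terms $\langle G,HG'\rangle$. In each term, $G$ and $G'$ are independent standard Gaussian vectors and $H$ is the matrix of $\Xi$. Its Hilbert–Schmidt norm satisfies

$$
\|H\|_{\rm HS}^2=\sum_{r,r'<J}2^{-r-r'}4^{\min(r,r')}=\sum_{r,r'<J}2^{-|r-r'|}\le3J.
$$

Conditioning on $G'$ and using Minkowski's inequality gives $\|\langle G,HG'\rangle\|_p\le p\|H\|_{\rm HS}$. So $\|\Xi(\hat V)\|_p\le Cp\sqrt J$.

Couple $\tilde V$ and $\hat V$ so that they differ with probability at most $6\varepsilon$. Hölder's inequality, Lemma 5.1 and (5.4) give

$$
|\mathbb E\,\Xi(V)|\le C\varepsilon\sqrt p+C(6\varepsilon)^{1-1/p}p^{3/2}\sqrt J .
$$

Take $p=2+\log(1/\varepsilon)$. ∎

**Lemma 5.3.** *There is an absolute constant $m_0>0$ such that, under the hypotheses of Theorem 5.1, infinitely many $j$ admit a scale $s\ge2^{j/3}$ with $m(2^j,s)\ge m_0$.*

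*Proof.* Let $\Delta_j$ be the difference of two independent copies of $S_{2^j}$, and let $R_j$ be a median of $|\Delta_j|$. Part (i) and boundedness give $2^{j/3}\le R_j\le2^{j+1}$ for large $j$. Hence $R_{j+1}<6R_j$ infinitely often. We claim that every sufficiently large such $j$ satisfies

$$
\mathbb P(R_j\le|\Delta_j|\le8R_j)\ge0.01. \tag{5.5}
$$

Otherwise $\mathbb P(|\Delta_j|>8R_j)\ge0.49$, while $\mathbb P(|\Delta_j|\le R_j)\ge0.5$. Take two independent copies of $\Delta_j$. Their sum exceeds $7R_j$ in absolute value if one lies in each of these two ranges. It also does so if both lie in the first range and have the same sign. By symmetry, the total probability is at least $0.49+0.49^2/2>0.61$.

Apply (5.1) twice with $q=2$ and a fixed $g$ such that $4\beta_g\le0.1$. Once $R_j\ge8g$, we obtain $\mathbb P(|\Delta_{j+1}|>6R_j)>1/2$. This contradicts $R_{j+1}<6R_j$ and proves (5.5).

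Now take $T=2^j$ and $s=R_j$. Delete from $A_0$ and $A_2$ the $g$ terms nearest to the first block, and decouple the three resulting pieces of $\xi$. This changes the law of $(A_1,O)$ by at most $2g/s+2\beta_g$. In the new model, $(O_i)_{i\ne1}$ is independent of $(A_1,O_1)$.

Fix any estimator of $A_1$. In the new model, let $e(y)$ be the probability that it errs by at least $1/2$ when $A_1=y$. For $1\le|y-y'|\le8$ the two success events are disjoint, so

$$
e(y)+e(y')\ge1-\mathrm{TV}\big(N(0,1),N(8,1)\big)=:c_1>0.
$$

Average over two independent values of $A_1$ and use (5.5). Back in the original model, the error probability is at least $c_1/200-2g/s-2\beta_g$. Choose $g$ large, and then $j$ large, so that this is at least $c_1/400$. Taking the posterior mean as the estimator gives the lemma with $m_0=c_1/1600$. ∎

*Proof of Theorem 5.1(ii).* Take a large $j$ and a scale $s$ from Lemma 5.3. For $i\ge j$, put

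$$
s_i=2^{(i-j)/2}s\ge2^{i/3},\qquad m_i=m(2^i,s_i).
$$

Apply Lemma 5.2 with $g=\lceil2^{i/4}\rceil$. For $i<i'\le2i$ it gives

$$
m_i-m_{i'}\le C\sqrt i\,h(\beta_g)+Ci^22^{-i/12}
\le C\sum_{2^{i/8}<k\le2^{i/4}}\frac{h(\beta_k)}{k\sqrt{\log k}}+Ci^22^{-i/12}.
$$

Use this for $i=j,2j,4j,\dots$. The ranges of $k$ are disjoint, so by (4.1) the total loss tends to zero as $j\to\infty$. Fix $j$ so large that $m_i\ge m_0/2$ for all $i\ge j$.

At each of these scales, $\mathbb EV_1^2\ge m_0/2$ and $\mathbb EV_1^4\le12$. The Paley–Zygmund inequality gives an absolute $c_2>0$ with $\mathbb P(|A_1-A_1'|>2c_2)\ge2c_2$. Since $A_1$ and $A_1'$ have the same law, a union bound yields

$$
Q(S_{2^i},c_2s_i)\le1-c_2\qquad(i\ge j).
$$

Here $s_i$ is a fixed multiple of $2^{i/2}$. Inequality (5.2), with $\beta_g\le c_2/2$, extends the bound to $2^i\le n<2^{i+1}$. ∎

### 5.4 From partial sums to networks

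**Lemma 5.4.** *Let $(\xi_t)$ be stationary, $\beta$-mixing and $\{0,1\}$-valued, with mean $p\in(0,1)$. For every $r>0$ there is $T$ with $Q(S_T,r)\le0.9$.*

*Proof.* Otherwise there are numbers $c_n$ with $\mathbb P(|S_n-c_n|\le r)>0.9$ for all $n$. Stationarity gives $|c_{2n}-2c_n|\le3r$, and the ergodic theorem gives $c_n/n\to p$. Iterating the first bound yields $|c_n-np|\le3r$.

Choose an integer $N$ such that $u=2\pi/N\le1/(4r)$. For all $n$,

$$
\operatorname{Re}\mathbb Ee^{iu(S_n-np)}\ge0.9\cos1-0.1>1/3.
$$

Let $\theta$ be the shift. The unitary operator $Uf=e^{iu(\xi_1-p)}f\circ\theta$ satisfies $U^n1=e^{iu(S_n-np)}$. By the mean ergodic theorem, the averages of $U^n1$ converge to a bounded nonzero $f$ with $Uf=f$. Since $\xi_1$ is an integer, $f^N\circ\theta=e^{2\pi ip}f^N$. But a mixing shift has no eigenvalue other than $1$. ∎

*Proof of Theorem 4.1.* Let $\mathcal V$ be the linear span of the constants and the functions $(x,y)\mapsto\ell(\mathrm{softmax}(\phi(x)),y)$, $\phi\in\mathcal F$. For $\psi\in\mathcal V$ and $\xi_t=\psi(z_t)$, the triangle inequality gives

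$$
\mathbb E|S_n-\mathbb ES_n|\le C_\psi\,n\,\mathcal E_n .
$$

The left side is at least $r(1-Q(S_n,r))$ for every $r$. It therefore suffices to find $\psi\in\mathcal V$ with $|\psi|\le1$ that meets the hypothesis of Theorem 5.1 with $\kappa=0.05$.

In case (a), choose a class $k$ of probability in $(0,1)$ and take $\phi\equiv\mathcal Be_k$. Each of our losses takes one value at the label $e_k$ and a common larger value at the other labels. Thus $\mathbf 1\{y=e_k\}\in\mathcal V$, and Lemma 5.4 applies.

In case (b), choose a nonconstant coordinate $x^{(i)}$ and put $w=1+x^{(i)}\in[1,2]$. For small $|a|$ and $|t|$, the network $(a+tw)e_1$ belongs to $\mathcal F$. Its loss is

$$
\Lambda(a+tw)-y_1(a+tw),\qquad\Lambda(u)=\log(e^u+K-1).
$$

For $r\ge2$, the difference quotients of order $r$ in $t$ at $0$ converge uniformly to $\Lambda^{(r)}(a)w^r$. Since $\Lambda$ is analytic and is not a polynomial, $\Lambda^{(r)}(a)\ne0$ for some small $a$. The uniform closure of $\mathcal V$ thus contains $w^2$ times every polynomial in $w$. By the Weierstrass theorem, it contains every continuous function of $w$.

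Choose an event $E=\{w\le w_0\}$ of probability in $(0,1)$. Lemma 5.4 gives $T$ with

$$
Q\Big(\sum_{t\le T}\mathbf 1_E(z_t),\,2r_0+1\Big)\le0.9.
$$

Take $\psi\in\mathcal V$ with $|\psi|\le1$ and $\mathbb E|\psi-\frac12\mathbf 1_E|\le1/(100T)$. By Markov's inequality, $Q(\sum_{t\le T}\psi(z_t),r_0)\le0.92$, as required. ∎

## 6 A Sequence at the Threshold

We now prove Theorem 4.2. Neighboring blocks will be given a slight tendency to have sums of opposite signs. The resulting reductions of variance accumulate linearly over scales, while the contributions to the mixing coefficient accumulate in squares.

### 6.1 Construction

Let $G=\{-1,1\}^{\mathbb N}$ carry its uniform measure. Its nontrivial characters are the nonempty finite products of coordinates. They form an orthonormal basis of the centered functions in $L^2(G)$. Every law of $(X,Y^\eta)$ is the image of the uniform measure under a measurable map $\Phi$. We construct a sequence $\omega_t\in G$ and set $z_t=\Phi(\omega_t)$.

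**Parameters.** For $m\ge0$, let

$$
L_m=2^{2^m},\qquad \lambda_m=\big(b(L_{m+2})^2-b(L_{m+3})^2\big)^{1/2}.
$$

Set $\rho_2=0$, and $\rho_l=\frac13\,2^{-m/2}\lambda_m$ for $L_m<l\le L_{m+1}$. Then $0\le\rho_l\le1/3$ and $\rho_l\to0$. We claim that

$$
\sum_{l>k/2}\frac{\rho_l^2}{l}\le\frac{b(k)^2}9\quad(k\ge2),\qquad\sum_l\frac{\rho_l}l=\infty. \tag{6.1}
$$

The sum of $1/l$ over the $m$-th range lies between $c2^m$ and $2^m$. For the first claim, take the least $m\ge0$ with $k/2<L_{m+1}$. The sum is then at most $\frac19\sum_{i\ge m}\lambda_i^2=\frac19b(L_{m+2})^2$, and $k\le L_{m+2}$.

For the second claim, (4.2) and monotonicity give $\sum_m2^{m/2}b(L_{m+2})=\infty$. Since $b(L_{m+2})\le\sum_{i\ge m}\lambda_i$, it follows that $\sum_i2^{i/2}\lambda_i=\infty$. This proves (6.1).

Split the integers $l\ge2$ into consecutive finite ranges, each with $\sum\rho_l/l\ge1$. Assign every nontrivial character to infinitely many of these ranges. This defines characters $\chi_l$ such that

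$$
\sum_{l:\,\chi_l=\chi}\frac{\rho_l}l=\infty\qquad\text{for every nontrivial }\chi. \tag{6.2}
$$

**The tree.** Give the edges $e\in\mathbb Z+\frac12$ independent uniform priorities $U_e$. Call a finite integer interval a *node* if both of its boundary edges have higher priority than all of its interior edges. Singletons are nodes. An interval of length $l$ is a node with probability $2/(l(l+1))$.

Any two nodes are nested or disjoint, and almost surely every finite interval lies in a node. A node $v$ of length $l\ge2$ splits at its highest interior edge into two nodes $v'$ and $v''$. Given that $v$ is a node, the relative order of its interior priorities is uniform. Thus $|v'|$ is uniform on $\{1,\dots,l-1\}$, and given $|v'|$ the two subtrees are independent.

**The law.** Write $S_v(\psi)=\sum_{t\in v}\psi(\omega_t)$, and let $\operatorname{sgn}0=0$. Given $U$, let $\Pi_v$ be uniform for a singleton. For $|v|=l\ge2$, define

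$$
d\Pi_v=\big(1-\rho_l\operatorname{sgn}S_{v'}(\chi_l)\operatorname{sgn}S_{v''}(\chi_l)\big)\,d\Pi_{v'}\,d\Pi_{v''}. \tag{6.3}
$$

By induction, $\Pi_v$ is invariant under multiplying all $\omega_t$ by a common element $a\in G$. This operation multiplies $S_v(\chi)$ by $\chi(a)$. Hence, for distinct nontrivial characters $\chi$ and $\chi'$,

$$
\mathbb E_{\Pi_v}\operatorname{sgn}S_v(\chi)
=\mathbb E_{\Pi_v}[S_v(\chi')\operatorname{sgn}S_v(\chi)]
=\mathbb E_{\Pi_v}[S_v(\chi')S_v(\chi)]=0. \tag{6.4}
$$

The first identity, applied to $v'$ and $v''$, shows that $\Pi_v$ is a probability measure with marginals $\Pi_{v'}$ and $\Pi_{v''}$. These consistent laws define a measure $P_U$ on $G^{\mathbb Z}$.

Let $\omega$ have the law obtained by averaging $P_U$ over $U$. The construction commutes with shifts, so $\omega$ is strictly stationary. Each $\omega_t$ is uniform.

### 6.2 Mixing coefficients

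**Lemma 6.1.** *The sequence $\omega$ satisfies $\beta_k\le b(k)$ for $k\ge2$.*

*Proof.* Put $t_0=\lfloor k/2\rfloor$. Define $P_U^*$ by replacing $\rho_l$ with zero at every node that contains $t_0$ and has length greater than $k/2$. The other nodes containing $t_0$ lie inside $(0,k)$.

Under $P_U^*$, the coordinates outside $(0,k)$ are therefore distributed as if the maximal nodes not containing $t_0$ were filled independently, each with its law $\Pi_v$. The nodes to the left of $t_0$ are determined by $(U_e)_{e<t_0}$. Those to the right are determined by $(U_e)_{e>t_0}$. So $(\omega_t)_{t\le0}$ and $(\omega_t)_{t\ge k}$ remain independent after averaging $P_U^*$ over $U$.

On any node containing $t_0$, the likelihood ratio of $P_U$ to $P_U^*$ is the product of the deleted factors in (6.3). Write the factor at $v$ as $1-\rho\zeta$, where $|\zeta|\le1$. By consistency and (6.4),

$$
\mathbb E_{P_U}\log(1-\rho\zeta)\le-\rho\,\mathbb E_{\Pi_v}\zeta=\rho^2\,\mathbb E_{\Pi_{v'}\otimes\Pi_{v''}}\zeta^2\le\rho^2.
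$$

The expected number of nodes of length $l$ containing $t_0$ is $2/(l+1)$. Apply Pinsker's inequality on nodes increasing to $\mathbb Z$, and then Jensen's inequality. With (6.1), this gives

$$
\mathbb E\,\mathrm{TV}(P_U,P_U^*)\le\Big(\sum_{l>k/2}\rho_l^2/l\Big)^{1/2}\le b(k)/3.
$$

A law within $\varepsilon$ of some product law is within $3\varepsilon$ of the product of its own marginals. The lemma follows. ∎

### 6.3 Statistical error

Let $\Sigma_l(\psi)$ have the law of $S_v(\psi)$ for a node of length $l$, averaged over its random subtree.

**Lemma 6.2.** *Let $\psi\in L^2(G)$ be centered. Then $\mathbb E\Sigma_l(\psi)^2\le l\|\psi\|_2^2$ and $\mathbb E\Sigma_l(\psi)^2=o(l)$. If $\psi$ is bounded, then $\|\Sigma_l(\psi)\|_p\le C_p\sqrt l\,\|\psi\|_\infty$ for every even $p$.*

*Proof.* Fix a nontrivial character $\chi$. Put $u_l=\mathbb E\Sigma_l(\chi)^2$ and $\alpha_l=\mathbb E|\Sigma_l(\chi)|$. Then $u_1=1$, and (6.3) and (6.4) give

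$$
u_l=\frac2{l-1}\sum_{i<l}u_i-\delta_l,\qquad
\delta_l=\frac{2\rho_l\mathbf 1\{\chi_l=\chi\}}{l-1}\sum_{i<l}\alpha_i\alpha_{l-i}\ge0 .
$$

In terms of $\bar u_l=\frac2{l(l+1)}\sum_{i\le l}u_i$, this reads

$$
u_l=l\bar u_{l-1}-\delta_l,\qquad\bar u_l=\bar u_{l-1}-\frac{2\delta_l}{l(l+1)}. \tag{6.5}
$$

So $\bar u_l$ decreases from $1$ to a limit $\bar u\ge0$, and $u_l\le l$. Expanding $\psi$ in characters and using (6.4) proves the first assertion.

For higher moments, let $|\psi|\le1$ and use induction on even $p\ge4$. The density factor in (6.3) is at most $4/3$. Under the product law the two subtree sums are independent and centered, so the mixed terms involve only moments of orders $2,\dots,p-2$. Therefore

$$
\mathbb E\Sigma_l(\psi)^p\le\frac43\Big(\frac2{l-1}\sum_{i<l}\mathbb E\Sigma_i(\psi)^p+C_pl^{p/2}\Big).
$$

For $p\ge4$ we have $\frac2{l-1}\sum_{i<l}(i/l)^{p/2}\le\frac23$. Since $\frac43\cdot\frac23<1$, induction on $l$ proves the moment bound.

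Finally, $\alpha_i\le\sqrt i$ gives $\delta_l\le\rho_ll=o(l)$, so $u_l/l\to\bar u$. Suppose that $\bar u>0$. Hölder's inequality and the fourth moment bound give

$$
\alpha_l\ge\frac{u_l^{3/2}}{(\mathbb E\Sigma_l(\chi)^4)^{1/2}}\ge c\sqrt l
$$

for large $l$. Then $\delta_l\ge c\rho_ll$ for all large $l$ with $\chi_l=\chi$. By (6.2) and (6.5), $\bar u_l\to-\infty$, which is impossible.

Thus $u_l=o(l)$ for every nontrivial character. Dominated convergence in the character expansion gives the same conclusion for $\psi$. ∎

*Proof of Theorem 4.2.* The mixing bound is Lemma 6.1. We next pass from nodes to the interval $[1,n]$.

Let $e_0$ be the edge of highest priority among $\frac12,\dots,n+\frac12$. Let $e_{i+1}$ be the highest edge in $(e_i,n+\frac12]$, stopping at the right end. The intervals between consecutive selected edges are nodes $v_0,v_1,\dots$. Make the same construction to the left of $e_0$. The two families of nodes partition $[1,n]$.

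Each selected edge is uniform in the remaining range, so $\mathbb E|v_i|\le n2^{-i}$, where a missing node has length zero. Given the selected edges, the priorities inside each node are in uniform relative order. Since $|v_i|\le n$, Lemma 6.2 gives, for centered $\psi$,

$$
\|S_{v_i}(\psi)\|_2\le2^{-i/2}\sqrt n\,\|\psi\|_2,\qquad
\|S_{v_i}(\psi)\|_p\le C_p2^{-i/p}\sqrt n\,\|\psi\|_\infty .
$$

For each fixed $i$ it also gives $\|S_{v_i}(\psi)\|_2^2\le\max_{l\le n}\mathbb E\Sigma_l(\psi)^2=o(n)$.

Write $\mathbb G_n\psi=n^{-1/2}\sum_{t\le n}(\psi(\omega_t)-\mathbb E\psi)$. Minkowski's inequality and dominated convergence yield

$$
\|\mathbb G_n\psi\|_2\to0\quad(\psi\in L^2),\qquad\|\mathbb G_n\psi\|_p\le C_p\|\psi\|_\infty. \tag{6.6}
$$

This proves the assertion about variances.

It remains to take the supremum over networks. By the homogeneity of ReLU, every $\phi\in\mathcal F$ has a representation whose hidden layers have norm at most $1$ and whose output layer has norm at most $\mathcal B$; see [5, Section 2]. The loss class is therefore a Lipschitz image, in the uniform norm, of a bounded subset of some $\mathbb R^q$. It has $2^{-i}$-nets $\mathcal N_i$ of size at most $C2^{iq}$.

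Fix an even $p>q$, and link each element of $\mathcal N_{i+1}$ to a nearest element of $\mathcal N_i$. By (6.6), the expected maximum of $|\mathbb G_n|$ over these differences is at most $C2^{-i}|\mathcal N_{i+1}|^{1/p}$. For every $j$, it follows that

$$
\sqrt n\,\mathcal E_n\le\mathbb E\max_{\psi\in\mathcal N_j}|\mathbb G_n(\psi\circ\Phi)|+C\sum_{i\ge j}2^{-i(1-q/p)} .
$$

The first term tends to zero as $n\to\infty$, by (6.6). Letting $j\to\infty$ completes the proof. ∎

## 7 Conclusion

Among the mixing rates $(\log k)^{-\gamma}$, dependence can reduce the statistical error below order $n^{-1/2}$ exactly when $\gamma\le1/2$. The threshold does not depend on the input dimension, the number of classes or the label noise. No nondegenerate $\beta$-mixing sequence gains a power of $n$.

Two questions remain. Near the threshold, the series (4.1) and (4.2) differ by a factor of order $(\log\log k)^{3/2}$. We have also not determined the largest subpolynomial gain when $\gamma\le1/2$. Our lower bound concerns the statistical error, and its constant depends on the sequence. It does not exclude faster excess risk bounds obtained by localization.

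## Appendix A: Useful Lemmas

**Lemma A.1** (Kolmogorov–Rogozin [21]). *If $Z_1,\dots,Z_q$ are independent copies of a real random variable $Z$ and $0<r\le L$, then, with an absolute constant $C$,*

$$
Q(Z_1+\dots+Z_q,L)\le\frac{CL}{r\sqrt{q\,(1-Q(Z,r))}} .
$$

**Lemma A.2** ([22]). *For a real martingale $(Z_i)$ and $p\ge2$,*

$$
\|Z_J\|_p^2\le\|Z_0\|_p^2+(p-1)\sum_{i=1}^J\|Z_i-Z_{i-1}\|_p^2 .
$$

**Lemma A.3.** *Let $(A,O)$ and $(\hat A,\hat O)$ take values in a product of standard Borel spaces, with laws within $\varepsilon$ in total variation. Let $A'$ and $\hat A'$ be conditionally independent copies of $A$ and $\hat A$ given $O$ and $\hat O$, respectively. Then the laws of $(A,A')$ and $(\hat A,\hat A')$ are within $3\varepsilon$.*

*Proof.* Let $\pi$ and $\hat\pi$ be the two posterior kernels. A draw from $\hat\pi(\cdot\mid O)$, paired with $O$, has a law within $\varepsilon$ of that of $(\hat A,\hat O)$. This law is therefore within $2\varepsilon$ of that of $(A,O)$. Equivalently,

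$$
\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid O),\hat\pi(\cdot\mid O)\big)\le2\varepsilon.
$$

Drawing $A'$ from $\hat\pi$ instead of $\pi$ thus costs at most $2\varepsilon$. Replacing $(A,O)$ by $(\hat A,\hat O)$ then costs at most $\varepsilon$. ∎
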